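# Fractional Double Robustness of Tuning-Free Model Selection for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection in offline reinforcement learning (RL) often ranks candidate policies by a doubly robust estimate of their values. The bias of this estimate is bounded by the product of the error $\varepsilon_Q$ of a Q-function and the error $\varepsilon_\omega$ of a density ratio. However, these two functions must themselves be selected from data. In this work, we determine how much of the product guarantee survives that selection. Let $\gamma$ be the discount factor and let $\rho$ bound the ratio of target to behavior action probabilities. If $\gamma^2\rho<1$, the product guarantee survives. If $\gamma^2\rho>1$, the best attainable bias is, up to logarithms,
$$\varepsilon_Q\varepsilon_\omega+\varepsilon_Q^{\theta}\varepsilon_\omega^{2-\theta},\qquad \theta=\frac{2\log(1/\gamma)}{\log\rho}<1 .$$
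We attain this rate with a tuning-free algorithm that needs no realizability, Bellman completeness or coercivity condition. We prove that no procedure improves the exponent, even with whole trajectories and only two candidate Q-functions. These results locate the boundary of root-$n$ inference after tuning. A refined approach restores the product guarantee when the behavior policy is estimated accurately.

## 1 Introduction

Offline RL learns a policy from logged data. Its results depend strongly on architectures and hyperparameters, and there is no simulator on which to compare them. The usual response is to rank the learned policies by offline policy evaluation (OPE). But the evaluator has hyperparameters of its own, so one selection problem has been exchanged for another.

Yang, Qi, Cui and Chen (2021) proposed pessimistic model selection (PMS) to avoid this additional tuning. PMS evaluates each policy with a doubly robust estimator and chooses the largest lower confidence limit. Its theory assumes that the Q-function and the ratio supplied to the estimator converge at rates $n^{-\kappa_1}$ and $n^{-\kappa_2}$ with
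$$\kappa_1+\kappa_2>1/2. \tag{1}$$
Under this condition, an accurate Q-function compensates for a poor ratio. In practice, however, one has a library of fitted Q-functions and a library of fitted ratios, and at best *some unknown pair* satisfies (1). A tuning-free method must work under this weaker premise.

In one-step decision problems the weaker premise costs nothing, because both nuisance functions can be chosen by cross-validation. We show that in RL it can cost a power of $n$. With $\theta=\min\{1,\,2\log(1/\gamma)/\log\rho\}$, the condition that replaces (1) is
$$\kappa_2+\min\{\kappa_1,\ \theta\kappa_1+(1-\theta)\kappa_2\}>1/2. \tag{2}$$

The contributions of this work are as follows.

- We propose thresholded Bellman selection (TBS), which selects both nuisance functions without knowing their errors, the behavior policy or $\rho$. It satisfies a finite-sample oracle inequality (Theorem 1). Under (2), it gives valid confidence limits and the guarantee of PMS (Corollary 1).
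- We prove a lower bound with the same exponent for all estimators and all policy selection rules (Theorem 2). Hence the boundary in (2) cannot be moved (Corollary 2).
- We show that an accurate estimate of the behavior policy, used along trajectories, makes (1) sufficient again (Theorem 3).

## 2 Related Work

**Model Selection for Offline RL:** Farahmand and Szepesvári (2011) and Lee et al. (2022) select value functions using additional regression classes or completeness conditions. Xie and Jiang (2021) introduced pairwise tournaments among Q-functions under a strong coverage condition on the transition kernel. Liu et al. (2025) use linear pairwise critics, with a guarantee that depends on the conditioning of a matrix.

The closest work is van der Laan, Syrgkanis and Kallus (2026). Their Bellman tournaments select a Q-function under a coercivity condition. To drop that condition, they first select a ratio by an adjoint tournament and then weight by it, paying an additional term for the ratio error. Related ideas appear in van der Laan and Kallus (2026a,b). Our ratio tournament and weighted critics follow their approach, and we reprove what we need. Weighting alone corresponds to $k=0$ in (7) below and gives a bias of order $\varepsilon_\omega(\varepsilon_Q+\varepsilon_\omega)$. To our knowledge, the thresholded critics, the exponent $\theta$ and its optimality are new.

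**Doubly Robust Evaluation and Its Limits:** Doubly robust estimators for discounted problems were developed by Tang et al. (2020) and Kallus and Uehara (2022), building on Liu et al. (2018). Cui and Tchetgen Tchetgen (2024) study nuisance selection for doubly robust functionals. In one-step problems, the product of errors is unimprovable without structural assumptions (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

Foster et al. (2022) and Jia et al. (2024) show that a realizable Q-function and concentrability do not suffice for efficient offline RL or OPE. We borrow their device of hiding latent types in a large state space, and the idea that aggregated dynamics can have much worse coverage than the true dynamics.

## 3 Background and Notations

Consider a Markov decision process (MDP) with finite state and action spaces, rewards in $[-1,1]$, discount $\gamma\in(0,1)$ and a known initial distribution $\nu$. None of our constants depends on the number of states. The reward and the next state may be dependent given the current state and action. The value of a policy is $\mathcal V(\pi)=(1-\gamma)\mathbb E^\pi_\nu\sum_t\gamma^tR_t$.

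We observe $n\ge2$ independent stationary trajectories of length $T$, generated by an unknown Markov behavior policy $b$. All candidate policies and nuisance functions are fitted on separate data and treated as fixed.

Fix a target policy $\pi$. Let $(S,A,R,S')$ be one transition, and let $\mu$ be the law of $X=(S,A)$. Put $X'=(S',A')$ with $A'\sim\pi(\cdot\mid S')$. All functions are defined on $\mathcal X=\{(s,a):\pi(a\mid s)>0\}$ and set to zero elsewhere. We write
$$\|g\|^2=\mathbb E\,g(X)^2,\qquad g(s,\pi)=\sum_a\pi(a\mid s)g(s,a),\qquad \nu(g)=\sum_s\nu(s)g(s,\pi),$$
$$[g,h]=\mathbb E\big[g(X)\{h(X)-\gamma h(X')\}\big].$$

Let $Q$ be the Q-function of $\pi$ and $d$ its normalized discounted visitation distribution. The ratio $\omega=d/\mu$ is assumed to exist. It satisfies $[\omega,h]=(1-\gamma)\nu(h)$ for every $h$. For candidates $q,u$ and critics $g,h$, define the residuals
$$\begin{aligned}
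\mathcal B(q;g)&=\mathbb E\big[g(X)\{R+\gamma q(S',\pi)-q(X)\}\big]=[g,Q-q],\\
\mathcal F(u;h)&=\mathbb E\big[u(X)\{h(X)-\gamma h(S',\pi)\}\big]-(1-\gamma)\nu(h)=[u-\omega,h].
\end{aligned}\tag{3}$$
A subscript $n$ replaces the expectation by the average over the $nT$ observed transitions. The doubly robust estimator and its mean are
$$\mathcal V_n(q,u)=(1-\gamma)\nu(q)+\mathcal B_n(q;u),\qquad \mathbb E\,\mathcal V_n(q,u)=\mathcal V(\pi)+[u-\omega,Q-q]. \tag{4}$$

## 4 Thresholded Bellman Selection (TBS) for Best Policy

Suppose we have $L$ candidate policies. Each comes with a library $\mathcal Q$ of Q-functions and a library $\mathcal U$ of ratios, both of size at most $M$.

### 4.1 Difficulties and Challenges

Let $f$ be the difference of two members of $\mathcal Q$. Their residuals against a critic $g$ differ by $[g,f]$, so we need a critic that makes this quantity large. The natural choice $g=f$ works when $\gamma^2\rho<1$. Otherwise $[f,f]$ can vanish even though $f$ is large.

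The critic $\omega f$ always works, but $\omega$ is unknown. An estimate of $\omega$ with error $\varepsilon_\omega$ may be uninformative on a region of probability $\varepsilon_\omega^2$. Weighting cannot rule out a large error of the Q-function in that region, which leaves a bias of order $\varepsilon_\omega^2$.

We use a further constraint. An error of size $t$ can escape a Bellman test only if it is explained by errors of size $t/\gamma$ at the next step. Stationarity limits how much rarer those larger errors can be. Since errors are bounded, this chain of explanations must end. Critics that threshold $f$ on a geometric grid test every link of the chain.

### 4.2 Selection of the Nuisance Functions and the Policy

Set
$$\tau=\sqrt{\frac{\log(Mn)}{n}},\qquad J=\Big\lceil\frac{\log n}{\log(1/\gamma)}\Big\rceil,\qquad t_j=\frac{2\gamma^j}{1-\gamma},\qquad \psi_j(x)=\operatorname{sign}(x)(|x|-t_j)_+ .$$
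The critics are built from the libraries alone:
$$\begin{aligned}
\mathcal G&=\{\psi_j(q-\tilde q),\ \ u\cdot(q-\tilde q)\ :\ q,\tilde q\in\mathcal Q,\ u\in\mathcal U,\ 1\le j\le J\},\\
\mathcal H&=\{g-g^2/2\ :\ g=(u-v)/(u+v),\ u,v\in\mathcal U\}.
\end{aligned}$$
We select
$$\hat q\in\arg\min_{q\in\mathcal Q}\max_{g\in\mathcal G}\frac{|\mathcal B_n(q;g)|}{\|g\|_n+\tau},\qquad
\hat u\in\arg\min_{u\in\mathcal U}\max_{h\in\mathcal H}\frac{|\mathcal F_n(u;h)|}{\|h\|_n+\tau}. \tag{5}$$

**Algorithm 1 (TBS).**

1. For each policy $\pi_l$, compute $(\hat q,\hat u)$ by (5).
2. On the same data, compute $\hat{\mathcal V}(\pi_l)=\mathcal V_n(\hat q,\hat u)$. Let $\hat\sigma_l^2$ be the sample variance of its $n$ per-trajectory averages.
3. Return $\pi_{\hat l}$, where $\hat l$ maximizes $\hat{\mathcal V}(\pi_l)-z_{\alpha/2}\hat\sigma_l/\sqrt n$.

Here $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. Step 3 is the pessimistic rule of Yang et al. (2021).

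## 5 Theoretical Results

**Assumption 1.** Each trajectory is stationary under $b$.

**Assumption 2.** There is $\rho>1$ such that $\pi(a\mid s)\le\rho\,b(a\mid s)$ for all $(s,a)$.

**Assumption 3.** On $\mathcal X$, all candidates satisfy $|q|\le1/(1-\gamma)$ and $1/C\le u\le C$. For some $\varepsilon_Q,\varepsilon_\omega\in[0,1]$, there are $q^\circ\in\mathcal Q$ and $u^\circ\in\mathcal U$ with $\|q^\circ-Q\|\le\varepsilon_Q$ and $\|u^\circ-\omega\|\le\varepsilon_\omega$.

Assumption 1 and the bounds on the candidates are also imposed by Yang et al. (2021). Assumption 3 asks for accuracy from only one unknown member of each library.

Put $\lambda=\gamma\sqrt\rho$. Under Assumption 1, $S'$ has the same law as $S$. Assumption 2 then gives
$$\mathbb E\,h(X')\le\rho\,\mathbb E\,h(X)\ \text{ for } h\ge0,\qquad |[g,h]|\le(1+\lambda)\|g\|\|h\|\ \text{ for all } g,h. \tag{6}$$
Thus the *oracle estimator* $\mathcal V_n(q^\circ,u^\circ)$ has bias at most $(1+\lambda)\varepsilon_Q\varepsilon_\omega$. To compare TBS with it, define
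$$\Omega(\varepsilon,\eta)=\varepsilon+\inf_{k\ge0}\Big\{\gamma^k\eta+\varepsilon\sum_{j=0}^{k-1}\lambda^j\Big\}. \tag{7}$$

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-1/n$,*
$$\|\hat u-\omega\|\le K_0(\varepsilon_\omega+\tau),\qquad \|\hat q-Q\|\le K_0\,\Omega(\varepsilon_Q+\tau,\varepsilon_\omega),$$
$$|\mathcal V_n(\hat q,\hat u)-\mathcal V_n(q^\circ,u^\circ)|\le K_0\,(\varepsilon_\omega+\tau)\,\Omega(\varepsilon_Q+\tau,\varepsilon_\omega),$$
*where $K_0$ is polynomial in $C$, $\rho$ and $1/(1-\gamma)$. Moreover, up to a factor depending only on $(\gamma,\rho)$,*
$$\Omega(\varepsilon,\eta)\le\begin{cases}\varepsilon,&\gamma^2\rho<1,\\ \varepsilon\log(e+\eta/\varepsilon),&\gamma^2\rho=1,\\ \varepsilon+\varepsilon^\theta\eta^{1-\theta},&\gamma^2\rho>1.\end{cases} \tag{8}$$

The two nuisance functions behave differently. The selected ratio is always nearly as accurate as the best one in its library. When $\gamma^2\rho>1$, the error bound for the selected Q-function involves a geometric mean of the best errors in *both* libraries.

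**Corollary 1.** *Fix $\gamma,\rho,C,L$ and $\kappa_1,\kappa_2\in(0,1/2]$ satisfying (2). Suppose each $\pi_l$ satisfies Assumptions 1–3 with $M\le n^{O(1)}$, $\varepsilon_Q=O(n^{-\kappa_1})$ and $\varepsilon_\omega=O(n^{-\kappa_2})$. Suppose also that $n\operatorname{Var}\mathcal V_n(q^\circ,u^\circ)$ is bounded away from zero. Then*
$$\sqrt n\,\{\hat{\mathcal V}(\pi_l)-\mathcal V(\pi_l)\}/\hat\sigma_l\Longrightarrow\mathcal N(0,1),$$
$$\liminf_{n\to\infty}\Pr\Big(\mathcal V(\pi_{\hat l})\ge\max_l\big\{\mathcal V(\pi_l)-2z_{\alpha/2}\hat\sigma_l/\sqrt n\big\}\Big)\ge1-L\alpha .$$
*The MDP, the policies and the libraries may vary with $n$.*

The next theorem shows that every procedure faces the same exponent. The procedure may know $\pi$, $\nu$, the libraries and all the constants in our assumptions. It may use whole trajectories, and it need not select from the libraries.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $C\ge\rho>1$. Take any $n,T$ and any $\varepsilon_Q,\varepsilon_\omega\in[0,1]$. Put $\varepsilon=\varepsilon_Q+(nT)^{-1/2}$ and*
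$$\Delta=\frac1{\sqrt{nT}}+\varepsilon_Q\varepsilon_\omega+\mathbf 1\{\gamma^2\rho>1\}\,\frac{\varepsilon^{\theta}\varepsilon_\omega^{2-\theta}}{\log^{c'}(e+\varepsilon_\omega/\varepsilon)} .$$
*For suitable $c,c'>0$ depending only on $(\gamma,\rho)$, there is a family of instances with the following properties. They satisfy Assumptions 1–3, with two actions, a deterministic $\pi$, $|\mathcal Q|\le2$ and $|\mathcal U|=1$.*

*(a) Every estimator of $\mathcal V(\pi)$ has error at least $c\Delta$, with probability at least $1/4$, on some instance.*

*(b) The same bound holds for the regret of every rule that chooses between $\pi$ and a given policy of known value.*

*(c) If $\theta<\theta'<1$, there is also such a family whose true ratios lie in $[1/C',C']$ on $\mathcal X$, with the last term of $\Delta$ replaced by $\varepsilon^{\theta'}\varepsilon_\omega^{2-\theta'}$. Here $c$ and $C'$ depend only on $(\gamma,\rho,\theta')$.*

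For fixed $T$ and polynomially large libraries, Theorems 1 and 2 match up to logarithms. On the hard instances the oracle estimator still has product bias. Its advantage comes from one bit, namely which of two Q-functions to use.

**Corollary 2.** *Fix $T$, and let $\varepsilon_Q=n^{-\kappa_1}$ and $\varepsilon_\omega=n^{-\kappa_2}$ with $\kappa_1,\kappa_2\in(0,1/2]$. If the left side of (2) is below $1/2$, the worst-case evaluation error and selection regret are at least of order $n^{-\kappa}$ for some $\kappa<1/2$. This holds even with true ratios bounded above and below on $\mathcal X$.*

For example, take $\gamma=0.9$, $\rho=2$ and $\kappa_1=1/2$, so that $\theta\approx0.304$. The oracle is root-$n$ consistent for every $\kappa_2>0$. The bound from weighting alone requires $\kappa_2>0.25$. The true threshold is $(1-\theta)/(4-2\theta)\approx0.205$.

## 6 A Refined Approach

The hard instances have a behavior policy that cannot be learned. In many applications $b$ is logged, or can be fitted and cross-validated as an ordinary classifier. We now show how to use it.

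**Assumption 4.** The true ratio lies in $[1/C,C]$ on $\mathcal X$, and $T\ge k_0:=\lceil\log(2C^2)/\log(1/\gamma)\rceil$. We have a function $\hat\beta$ with values in $[0,\rho]$ and $\|\hat\beta-\pi/b\|\le\varepsilon_b\le1$.

At time $t=k_0-1$ of each trajectory, form the weight
$$\hat W=\sum_{j=0}^{k_0-1}\gamma^{2j}\,\mathbf 1_{\mathcal X}(X_{t-j})\prod_{i=t-j+1}^{t}\hat\beta(X_i).$$
This is a truncated variant of the follow-on trace of emphatic temporal-difference learning (Sutton et al., 2016). For each difference $f$ of two members of $\mathcal Q$, average
$$\hat W f(X_t)\{R_t+\gamma q(S_{t+1},\pi)-q(X_t)\}$$
over the $n$ trajectories. Divide the absolute value of this average by $\|f\|_n+\tau$, and include the result in the maximum that defines $\hat q$ in (5).

**Theorem 3.** *Under Assumptions 1–4, the refined procedure satisfies Theorem 1 with $\Omega(\varepsilon_Q+\tau,\min\{\varepsilon_\omega,\varepsilon_b\})$ in place of $\Omega(\varepsilon_Q+\tau,\varepsilon_\omega)$, and with a constant depending only on $(\gamma,\rho,C)$.*

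In particular, the product guarantee holds for every $\gamma$ and $\rho$ once $\varepsilon_b=O(\varepsilon_Q+\tau)$. The constant may now be exponential in $1/(1-\gamma)$.

## 7 Conclusion

We determined the price of tuning a doubly robust evaluator from offline data. When $\gamma^2\rho<1$, the product guarantee is preserved. When $\gamma^2\rho>1$, a better Q-function compensates for a poor ratio only to the power $\theta$. TBS attains this rate without tuning, and no method has a better exponent. For long horizons $\theta$ is small, so root-$n$ model selection calls for an accurate ratio or further information, such as a good model of the behavior policy.

## References

- S. Balakrishnan, E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Y. Cui and E. J. Tchetgen Tchetgen (2024). Selective machine learning of doubly robust functionals. *Biometrika*.
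- A. Farahmand and C. Szepesvári (2011). Model selection in reinforcement learning. *Machine Learning*.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- J. Jin and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- N. Kallus and M. Uehara (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*.
- J. N. Lee, G. Tucker, O. Nachum, B. Dai and E. Brunskill (2022). Oracle inequalities for model selection in offline reinforcement learning. *NeurIPS*.
- P. Liu et al. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021.
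- Q. Liu, L. Li, Z. Tang and D. Zhou (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- R. S. Sutton, A. R. Mahmood and M. White (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*.
- Z. Tang, Y. Feng, L. Li, D. Zhou and Q. Liu (2020). Doubly robust bias reduction in infinite horizon off-policy estimation. *ICLR*.
- L. van der Laan and N. Kallus (2026a). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- L. van der Laan and N. Kallus (2026b). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- L. van der Laan, V. Syrgkanis and N. Kallus (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- T. Xie and N. Jiang (2021). Batch value-function approximation with only realizability. *ICML*.
- C.-H. H. Yang, Z. Qi, Y. Cui and P.-Y. Chen (2021). Pessimistic model selection for offline deep reinforcement learning. arXiv:2111.14346.

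## Appendix A: Comments on the Results

Our lower bounds are worst-case statements, and the hard MDPs depend on $n$. They do not contradict limit theorems for a given pair of nuisance estimators.

If the true ratio has a fixed bound $C'$, our results leave a gap in the exponent, which vanishes as $C'$ grows. Our upper bounds assume no mixing and therefore gain nothing from a large $T$. All guarantees concern the policies as fitted, without a later refit on the validation data.

## Appendix B: Technical Proofs

*Notations:* In Lemma 1 and the proof of Theorem 1, $\lesssim$ hides factors polynomial in $C$, $\rho$ and $1/(1-\gamma)$. Elsewhere it hides factors depending only on the fixed parameters of the statement being proved.

**Lemma 1.** *Let $|f|\le t_0$, $\varepsilon\ge\tau$ and $0\le\eta\le1$. Let $u$ be a function with $0\le u\lesssim1$ such that, for some $c\gtrsim1$ and every $h\ge0$,*
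$$c\,\mathbb E\,h(X)-\mathbb E\big[u(X)\{h(X)-\gamma^2h(X')\}\big]\lesssim\eta\|h\|. \tag{9}$$
*Suppose that $[uf,f]\lesssim\varepsilon(\|f\|+\tau)$, and that $[\psi_j(f),f]\lesssim\varepsilon(\|\psi_j(f)\|+\tau)$ for $1\le j\le J$. Then $\|f\|\lesssim\Omega(\varepsilon,\eta)$.*

**Proof.** We may assume $c\le1$. Put $g_j=\psi_j(f)$ and $a_j=\|g_j\|$, so that $a_0=0$. Pointwise,
$$g_jf=g_j^2+t_j|g_j|,\qquad \gamma|f|\le t_j+\gamma|g_{j-1}|.$$
The terms in $t_j$ cancel in $[g_j,f]$. By Cauchy–Schwarz and (6),
$$[g_j,f]\ge a_j^2-\gamma\,\mathbb E|g_j(X)g_{j-1}(X')|\ge a_j^2-\lambda a_ja_{j-1}.$$
If $a_j>\tau$, dividing by $a_j$ gives $a_j-\lambda a_{j-1}\lesssim\varepsilon$. If $a_j\le\tau$, the same bound is immediate. Hence
$$a_k\lesssim\varepsilon\sum_{j<k}\lambda^j,\qquad 0\le k\le J. \tag{10}$$

Next, $2x(x-\gamma y)\ge x^2-\gamma^2y^2$ gives
$$2[uf,f]\ge\mathbb E\big[u(X)\{f(X)^2-\gamma^2f(X')^2\}\big].$$
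Write $f^2=h_1+h_2$ with $h_1=\min\{f^2,4t_k^2\}$. Then $h_1\le2t_k|f|$ and $0\le h_2\le4g_k^2$, so $\mathbb E\,h_1(X)\ge\|f\|^2-4a_k^2$. Apply (9) to $h_1$. By (6), the contribution of $h_2$ is at least $-4\rho(\sup u)a_k^2$. Therefore
$$\|f\|^2\lesssim\varepsilon(\|f\|+\tau)+\eta t_k\|f\|+a_k^2 .$$
It follows that $\|f\|\lesssim\varepsilon+\gamma^k\eta+a_k$ for every $k\le J$. Now use (10). Since $\gamma^J\eta\le1/n\le\varepsilon$, restricting the infimum in (7) to $k\le J$ changes $\Omega$ by at most a factor of two. ∎

### Proof of Theorem 1

*Step 1: concentration.* Each empirical quantity is a mean of $n$ independent bounded trajectory averages. By stationarity and Jensen's inequality, the variance of a trajectory average is at most the second moment of one transition. Bernstein's inequality, (6) and a union bound give an event of probability at least $1-1/n$ on which, for all candidates and critics,
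$$|(\mathcal B_n-\mathcal B)(q;g)|+\big|\|g\|_n^2-\|g\|^2\big|\lesssim\tau(\|g\|+\tau),$$
$$|(\mathcal F_n-\mathcal F)(u;h)|+\big|\|h\|_n^2-\|h\|^2\big|\lesssim\tau(\|h\|+\tau).$$
Writing $Z(q,u)=\mathcal V_n(q,u)-\mathcal V_n(q^\circ,u^\circ)$, we include in this event the bounds
$$|Z(q,u)-\mathbb EZ(q,u)|\lesssim\tau(\|q-q^\circ\|+\|u-u^\circ\|+\tau). \tag{11}$$

On this event, $\|\cdot\|_n+\tau$ and $\|\cdot\|+\tau$ are comparable for all critics. By (3) and (6), the criteria in (5) are $\lesssim\varepsilon_Q+\tau$ at $q^\circ$ and $\lesssim\varepsilon_\omega+\tau$ at $u^\circ$. The minimizers do at least as well. Thus, for $q\in\{\hat q,q^\circ\}$, $u\in\{\hat u,u^\circ\}$ and all critics,
$$|\mathcal B(q;g)|\lesssim(\varepsilon_Q+\tau)(\|g\|+\tau),\qquad |\mathcal F(u;h)|\lesssim(\varepsilon_\omega+\tau)(\|h\|+\tau). \tag{12}$$

*Step 2: the ratio.* Put $\bar u=(\hat u+u^\circ)/2$ and $g=(\hat u-u^\circ)/(2\bar u)$. Expanding (3) gives
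$$\begin{aligned}
&\mathcal F(\hat u;g-g^2/2)+\mathcal F(u^\circ;-g-g^2/2)\\
&\qquad=2[\bar ug,g]-[\bar u,g^2]+(1-\gamma)\nu(g^2)\\
&\qquad=\mathbb E\big[\bar u(X)\{(1-\gamma)g(X)^2+\gamma(g(X)-g(X'))^2\}\big]+(1-\gamma)\nu(g^2).
\end{aligned}$$
This is at least $(1-\gamma)\|g\|^2/C$. Both critics belong to $\mathcal H$ and have norm at most $\frac32\|g\|$. By (12), $\|g\|^2\lesssim(\varepsilon_\omega+\tau)(\|g\|+\tau)$. Hence $\|\hat u-u^\circ\|\le2C\|g\|\lesssim\varepsilon_\omega+\tau$.

*Step 3: the Q-function.* Put $f=\hat q-q^\circ$. By (3) and (12), $|[g,f]|\lesssim(\varepsilon_Q+\tau)(\|g\|+\tau)$ for every $g\in\mathcal G$. For $h\ge0$ we have $[\omega,h]\ge0$, so
$$\begin{aligned}
\mathbb E\big[u^\circ(X)\{h(X)-\gamma^2h(X')\}\big]&=(1-\gamma)\mathbb E[u^\circ(X)h(X)]+\gamma[u^\circ,h]\\
&\ge\frac{1-\gamma}{C}\,\mathbb E\,h(X)-(1+\lambda)\varepsilon_\omega\|h\|.
\end{aligned}$$
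Lemma 1 applies with $u=u^\circ$ and $\eta=\varepsilon_\omega$, giving $\|f\|\lesssim\Omega(\varepsilon_Q+\tau,\varepsilon_\omega)$. The first two claims follow by the triangle inequality.

*Step 4: the value.* By (4) and (6), for each fixed pair,
$$|\mathbb EZ(q,u)|\lesssim\|u-\omega\|\|q-Q\|+\varepsilon_Q\varepsilon_\omega .$$
Combining this with (11) and Steps 2 and 3 proves the third claim.

*Step 5: proof of (8).* If $\lambda<1$, let $k\to\infty$. If $\eta\le\varepsilon$, take $k=0$. Otherwise take $k=\lceil2\log(\eta/\varepsilon)/\log\rho\rceil$. Then
$$\gamma^k\eta\le\varepsilon^\theta\eta^{1-\theta},\qquad \varepsilon\lambda^k\le\sqrt\rho\,\varepsilon^\theta\eta^{1-\theta}.$$
The sum in (7) equals $k$ if $\lambda=1$ and is at most $\lambda^k/(\lambda-1)$ if $\lambda>1$. ∎

### Proof of Corollary 1

Under (2), Theorem 1 shows that TBS differs from the oracle estimator by $o_p(n^{-1/2})$. Condition (2) implies (1), so the oracle's bias is $o(n^{-1/2})$. The oracle is a mean of independent, identically distributed, uniformly bounded variables with variance bounded below. Lyapunov's theorem gives its asymptotic normality.

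By Hoeffding's inequality and a union bound, the sample variances converge to the population variances uniformly over all pairs $(q,u)$. Since $\|\hat q-q^\circ\|+\|\hat u-u^\circ\|\to0$ in probability, $\hat\sigma_l^2$ is consistent for the oracle's variance. This proves the first claim.

With limiting probability at least $1-L\alpha$, all $L$ confidence intervals cover. On that event, for every $l$,
$$\mathcal V(\pi_{\hat l})\ge\hat{\mathcal V}(\pi_{\hat l})-\frac{z_{\alpha/2}\hat\sigma_{\hat l}}{\sqrt n}\ge\hat{\mathcal V}(\pi_l)-\frac{z_{\alpha/2}\hat\sigma_l}{\sqrt n}\ge\mathcal V(\pi_l)-\frac{2z_{\alpha/2}\hat\sigma_l}{\sqrt n}.\qquad∎$$

### Proof of Theorem 2

The actions are $0$ and $1$, and $\pi$ always plays $1$. Action $0$ always has reward zero, so the policy that always plays $0$ has known value zero.

For each term of $\Delta$, we construct two mixtures of instances indexed by $\zeta=\pm1$. They share $\nu$ and the libraries. Their values are $\mathcal V(\pi)=\zeta v$, with $|v|$ at least a constant times that term. Their data distributions are within total variation $1/2$. Every procedure then misjudges the sign of $\mathcal V(\pi)$ with probability at least $1/4$ on some instance. Using the largest of the three terms proves (a) and (b).

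*Step 1: hiding types.* We describe small latent MDPs whose states are grouped into *classes* of one or two states. The candidates are constant on classes, and $\nu$ is uniform within each class.

Replace each class by $2N$ observed states. If the class has two latent states, divide the observed states between them by a uniformly random bisection. Entering a latent state means entering a uniformly random one of its observed states. Values, stationarity, ratios and approximation errors are unchanged. Neither $\nu$ nor the candidates depend on the bisections.

Given the latent data, some observed state repeats with probability at most $n^2(T+1)^2/N$. If none repeats, then after averaging over bisections the labels are uniform among distinct labels of the correct classes. For large $N$, it therefore suffices to show that the two laws of the *classes, actions and rewards* are within total variation $1/4$.

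*Step 2: the first two terms.* Put $b_0=(1+1/\rho)/2$ and $\mathcal U=\{1/b_0\}$. Let $c_0>0$ denote a sufficiently small constant.

For the term $(nT)^{-1/2}$, use one state with $b(1\mid s)=b_0$. Action $1$ gives a reward in $\{\pm1\}$ with mean $\zeta c_0/\sqrt{nT}$. Let $\mathcal Q$ contain the two true Q-functions. The Kullback–Leibler divergence is $O(c_0^2)$, and Pinsker's inequality applies.

For the term $\varepsilon_Q\varepsilon_\omega$, use one class with types $\xi=\pm1$, redrawn uniformly at every step. Put $x=c_0\varepsilon_Q$ and $y=c_0\varepsilon_\omega$. Let $b(1\mid\xi)=b_0(1+\xi y)$, and let action $1$ give a reward in $\{\pm1\}$ with mean $\zeta x(\xi-y)$. Then $\omega=1/b$ and $|Q|\le2x/(1-\gamma)$, so Assumption 3 holds with $\mathcal Q=\{0\}$. Since $\mathbb E[(1+\xi y)(\xi-y)]=0$, the law of actions and rewards does not depend on $\zeta$. Yet $\mathcal V(\pi)=-\zeta xy$.

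In both constructions the true ratio lies in $[1,\rho]$. If $\varepsilon_\omega<\varepsilon$, the third term of $\Delta$ is at most the sum of the first two, also with $\theta'$ in place of $\theta$. We may therefore assume $\lambda>1$ and $r:=\varepsilon_\omega/\varepsilon\ge1$. Note that $\gamma\rho>1$.

*Step 3: the ladder.* Let $p=c_0\varepsilon_\omega^2\le1/2$. Take positive integers $m_1,\dots,m_K$, and put $D_i=m_1+\dots+m_i$ and $D=D_K$.

There is a hub $o$ and there are states $e_0,\dots,e_K$, each forming its own class. Between $e_{i-1}$ and $e_i$ lies block $i$, with positions $1,\dots,m_i$. Each position is a class with two types, A and B. We call all states other than the hub the *ladder*.

The behavior policy plays $1$ with probability $1/\rho$ at type A states and with probability $\gamma$ elsewhere. Thus Assumption 2 holds. Let $\nu=(1-p)\delta_o+p\,\delta_{e_0}$, and define $\alpha_i$ by
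$$\alpha_i\gamma^{m_i}=3(1-\alpha_i)\rho^{-m_i},\qquad\text{that is,}\qquad \alpha_i=\frac{3}{3+(\gamma\rho)^{m_i}}. \tag{13}$$

Define a function $f$ of the class by
$$f(o)=0,\qquad f(e_K)=1,\qquad x_i=\gamma f(e_i)/2,\qquad f(e_{i-1})=\gamma^{m_i}x_i,$$
and by $f=\gamma^{m_i-j}x_i$ at position $j$ of block $i$. The libraries are $\mathcal Q=\{f,-f\}$ and $\mathcal U=\{1/\gamma\}$.

The transitions are as follows. Rewards are zero unless stated.

- At the hub, action $1$ stays at the hub. Action $0$ moves to $e_0$ with probability $p$ and otherwise stays.
- On the ladder, action $0$ moves to the hub.
- At $e_{i-1}$, action $1$ enters position $1$ of block $i$. The type is B with probability $\alpha_i$ and A otherwise.
- Before the last position of a block, action $1$ advances one position and preserves the type.
- At the last position with type A, action $1$ moves to the hub, with a reward in $\{\pm1\}$ of mean $\zeta x_i$.
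- At the last position with type B, action $1$ moves to $e_i$ with probability $2/3$. Otherwise it moves to the hub, with a reward in $\{\pm1\}$ of mean $-\zeta x_i$.
- At $e_K$, action $1$ moves to the hub. The reward is $\zeta$ in the *exact version* and $0$ in the *approximate version*.

Trajectories start from the stationary distribution, which does not depend on $\zeta$.

*Step 4: the sign is hidden.* The latent state-action process does not depend on $\zeta$. Condition on all classes and actions. The types in different visits to blocks are then independent, because the visits are separated by classes with a single state.

Consider a visit that ends with action $1$ at the last position, followed by the hub. By (13), the odds of type A against type B are
$$(1-\alpha_i)\rho^{-m_i}\ :\ \alpha_i\gamma^{m_i}/3\ =\ 1:1.$$
The same holds for a visit in progress at time zero, since the stationary masses are proportional to the same path probabilities. The exit reward is therefore uniform on $\{\pm1\}$.

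Consequently, the two laws of classes, actions and rewards coincide in the approximate version. In the exact version their total variation distance is at most $nT\mu_K$, where $\mu_i$ denotes the stationary mass of $e_i$.

*Step 5: masses and ratios.* Let $\mu_o$ be the mass of the hub, so that $\mu_0=(1-\gamma)p\mu_o$. Each class on the ladder has at most $\gamma$ times the mass of the preceding one. Hence the ladder has mass at most $p\mu_o$, and $\mu_o\ge1/(1+p)$. By (13),
$$\mu_i=\tfrac23\,\alpha_i\gamma^{m_i+1}\mu_{i-1}\le2\rho^{-m_i}\mu_{i-1},\qquad\text{so}\qquad \mu_i\le p\,2^i\rho^{-D_i}. \tag{14}$$

Under $\pi$ the hub is absorbing, so $d(e_0)=(1-\gamma)p$ and $1-p\le d(o)\le1$. Every other ladder state has a unique predecessor $z$, and the state ratio $d/\mu$ is multiplied by $\gamma/b(1\mid z)$ along that edge. On action $1$, it follows that:

- $\omega=1/(\gamma\mu_o)$ at every $e_i$ and every type B state;
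- $\omega=(\gamma\rho)^j/(\gamma\mu_o)$ at type A, position $j$ of block $i$, a state-action pair of mass at most $\mu_{i-1}\rho^{-j}$;
- $|\omega-1/\gamma|\le p/\gamma$ at the hub.

Therefore
$$\|\omega-1/\gamma\|^2\lesssim p+\sum_{i=1}^K\mu_{i-1}\lambda^{2m_i}. \tag{15}$$

*Step 6: Q-functions and values.* In the exact version $Q=\zeta f$. The only Bellman equation that is not immediate is at a last position with type B, where it reads $-x_i/3+\frac23\gamma f(e_i)=x_i$.

In the approximate version $Q=\zeta(f-\tilde f)$. Here $\tilde f(z)=\mathbb E^\pi_z\gamma^{H}$, where $H$ is the hitting time of $e_K$ and $\gamma^\infty=0$. On the class $j$ steps before $e_K$, we have $\tilde f\le\gamma^j$. Summing over that class gives $\sum_zd(z)\tilde f(z)=d(e_K)$, because every path of $\pi$ from $e_0$ to $e_K$ crosses it exactly once. Also, $\mu\le d$ on the ladder and $d(e_K)\le2\mu_K$. Hence
$$\|\tilde f\|^2\le\frac{2\mu_K}{1-\gamma}. \tag{16}$$

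Finally, $f(e_0)=(\gamma/2)^K\gamma^D$ and
$$\frac{\tilde f(e_0)}{f(e_0)}=\prod_{i=1}^K\frac{4\alpha_i}{3}\le\frac4{3+\gamma\rho}<1 .$$
So in both versions $\mathcal V(\pi)=\zeta v$ with
$$v\gtrsim p\,(\gamma/2)^K\gamma^D. \tag{17}$$

*Step 7: block lengths.* We will choose the lengths so that (15) is $\lesssim p$ and $2^K\rho^{-D}\le r^{-2}$. For small $c_0$, the ratio error is then at most $\varepsilon_\omega$, and (14) gives $\mu_K\le c_0\varepsilon^2$.

If $\varepsilon_Q\ge(nT)^{-1/2}$, use the approximate version. By (16), its Q-function error is at most $\varepsilon_Q$. Otherwise use the exact version, for which $nT\mu_K\le4c_0\le1/4$. In either case Assumption 3 holds and the requirement of Step 1 is met.

For (a) and (b), let $D\ge1$ be the least integer with $\rho^D\ge4Dr^2$. Then $D\lesssim\log(e+r)$ and $\rho^D\le4\rho Dr^2$. Take $K=1+\lceil\log_2D\rceil$ and $D_i=\min\{2^{i-1},D\}$, so that $2^K\le4D$. For $i\ge2$ we have $m_i\le D_{i-1}=2^{i-2}$, and (14) gives
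$$\mu_{i-1}\lambda^{2m_i}\le p\,2^{i-1}\gamma^{2^{i-1}}.$$
These terms are summable, so (15) is $\lesssim p$. Since $\gamma^D=\rho^{-D\theta/2}$, (17) yields
$$v\gtrsim\varepsilon_\omega^2\,r^{-\theta}D^{-c'},\qquad c'=\theta/2+\log_2(2/\gamma).$$
This is at least a constant times the third term of $\Delta$.

For (c), take all $m_i=m$, where $m$ is so large that $\rho^m>2$ and
$$\theta_m:=\frac{2\log(2\gamma^{-m-1})}{\log(\rho^m/2)}\le\theta'.$$
This is possible because $\theta_m\to\theta$. By Step 5, $1/2\le\omega\le2\rho^m$ on $\mathcal X$, and (15) is $\lesssim p$. Let $K\ge1$ be the least integer with $(\rho^m/2)^K\ge r^2$. Then (17) gives
$$v\gtrsim\varepsilon_\omega^2(\rho^m/2)^{-K\theta_m/2}\gtrsim\varepsilon_\omega^2\,r^{-\theta'}.\qquad∎$$

### Proof of Corollary 2

If $\kappa_1+\kappa_2<1/2$, use the product construction in Step 2 above. Otherwise $\theta<1$ and $\theta\kappa_1+(2-\theta)\kappa_2<1/2$. This inequality persists for some $\theta'\in(\theta,1)$, and Theorem 2(c) applies. ∎

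### Proof of Theorem 3

Define the positive operator $P^*$ on functions on $\mathcal X$ by
$$\mathbb E[g(X)h(X')]=\mathbb E[(P^*g)(X)h(X)].$$
Since $[\omega,h]\ge0$ for $h\ge0$, we have $\gamma P^*\omega\le\omega$. Assumption 4 then gives $\gamma^{2j}(P^*)^j1\le C^2\gamma^j$.

Let $W$ be defined like $\hat W$, with $\pi/b$ in place of $\hat\beta$. Put $w=\mathbb E[W\mid X_t]$ and $\hat w=\mathbb E[\hat W\mid X_t]$. Importance weighting and stationarity give $w=\sum_{j<k_0}\gamma^{2j}(P^*)^j1$. Hence, on $\mathcal X$,
$$w-\gamma^2P^*w=1-\gamma^{2k_0}(P^*)^{k_0}1\ge1/2.$$
Replacing the factors in each product one at a time gives $\|\hat w-w\|\le k_0^2\rho^{k_0}\varepsilon_b$. By (6), $\hat w$ therefore satisfies (9) with $c=1/2$ and $\eta=\varepsilon_b$.

By the Markov property, the new residual has mean $[\hat wf,Q-q]$. It is bounded and has second moment $\lesssim\|f\|^2$. Step 1 of the proof of Theorem 1 thus applies to the enlarged criterion. It gives (12) and, for $f=\hat q-q^\circ$,
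$$|[\hat wf,f]|\lesssim(\varepsilon_Q+\tau)(\|f\|+\tau).$$
Apply Lemma 1 once with $u=\hat w$ and once with $u=u^\circ$, and keep the smaller bound. The remaining steps are unchanged. ∎
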